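# Tight lower bounds on the chain components needed to generate a chain graph by marginalizing and conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal C$ be a hereditary class of undirected graphs. We show that, under the Lauritzen–Wermuth–Frydenberg Markov property, a chain graph arises by marginalizing and conditioning from one whose components lie in $\mathcal C$ exactly when it is Markov equivalent to one in which every component with a parent is a marginal graph of a member of $\mathcal C$. Richardson's theorem on DAGs is the case of one-vertex components. We deduce a formula for the least component size required, which can be $n-2$ on $n$ vertices and is NP-hard to compute. We also deduce that $\mathcal C$ suffices for all chain graphs if and only if it contains a subdivision of every connected graph.

## 1 Introduction

Richardson (2001) proved that a chain graph has the independence model of a DAG with latent and selection variables exactly when it is Markov equivalent to a recursive causal graph (Kiiveri et al., 1984). We ask how much more than a DAG is needed to generate the other chain graphs. A chain component may be read as a group of variables that reach equilibrium together, given their parents (Lauritzen and Richardson, 2002). One might hope that small or simple groups would always suffice, given enough hidden variables. After all, groups of size one already produce every undirected graph through selection.

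We show that they do not. For every hereditary restriction on the components we determine exactly which chain graphs can be generated (Theorem 4.6). No bound on size, degree or treewidth allows all chain graphs to be generated, and neither does planarity or decomposability. The number of hidden variables is unrestricted throughout.

The closest earlier result is Richardson's, which builds on Richardson (1998). Without hidden variables, Andersson et al. (1997) characterized equivalence to a DAG, and Studený et al. (2009) studied when a component may be split. Sadeghi (2016) introduced anterial graphs to describe chain graphs after marginalizing and conditioning, and Meek and Sadeghi (2026) characterize Markov equivalence for a class containing the maximal anterial graphs. To our knowledge, the question of which components a generating graph must have has been answered only for DAGs.

Section 3 treats equivalence without hidden variables. Section 4 reduces the general problem to that case, by showing that the only latent variables needed are those lying inside components. Section 5 derives the lower bounds.

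## 2 Basic concepts and definitions

All graphs are finite. Terminology follows Lauritzen (1996). For a chain graph $G$, we write $G_A$ for the subgraph induced on $A$, and $\mathrm{An}_G(A)$ for the smallest superset of $A$ closed under taking parents and undirected neighbours. A set is *ancestral* if $\mathrm{An}_G(A)=A$. 'Component' means chain component unless qualified.

The *moral graph* $G^m$ is formed by joining every two parents of a common component and dropping all directions. The independence model $\mathfrak I(G)$ consists of the triples $\langle X,Y\mid Z\rangle$ of disjoint sets such that $Z$ separates $X$ from $Y$ in $(G_{\mathrm{An}_G(X\cup Y\cup Z)})^m$. A *minimal complex* is an induced subgraph
$$x\to b_1-\cdots-b_r\leftarrow y,\qquad r\ge1,$$
and $\{b_1,\dots,b_r\}$ is its *interior*.

Let $\Gamma$ be an undirected graph and $T$ a non-empty set of its vertices. The *marginal graph* $\Gamma\langle T\rangle$ has vertex set $T$, with two vertices adjacent if $\Gamma$ joins them by a path having no interior vertex in $T$. Subsets of $T$ satisfy the same separations in $\Gamma$ and $\Gamma\langle T\rangle$ (see, for example, Li, 2008, Lemma 4.1).

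A non-empty class $\mathcal C$ of undirected graphs is *hereditary* if it is closed under isomorphism and under taking non-empty induced subgraphs. Let $\mathcal C^*\supseteq\mathcal C$ be the class of marginal graphs of members of $\mathcal C$. It is again hereditary, since deleting a vertex of $T$ commutes with forming the marginal graph.

A *$\mathcal C$-chain graph* is a chain graph all of whose components induce members of $\mathcal C$. In a *$\mathcal C$-recursive graph* this is required only of the components that have a parent. Let $\mathcal C_k$ be the class of graphs with at most $k$ vertices, so that $\mathcal C_k^*=\mathcal C_k$. The $\mathcal C_1$-chain graphs are the DAGs, and the $\mathcal C_1$-recursive graphs are the recursive causal graphs.

## 3 Markov equivalence of a chain graph and a $\mathcal C$-recursive graph

We use two results of Frydenberg (1990).

**Theorem 3.1**

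(a) *Two chain graphs are Markov equivalent if and only if they have the same adjacencies and the same minimal complexes.*

(b) *The equivalence class of $G$ has a member $G^\infty$, the largest chain graph, each of whose arrows occurs in every member of the class.*

The graph $G^\infty$ can be found in polynomial time by repeatedly merging components (Roverato, 2005; Studený et al., 2009).

Let $\tau$ be a component of a chain graph and let $\emptyset\ne T\subseteq W\subseteq\tau$. The *boundary of $T$ in $W$* consists of the vertices of $(W\cup\mathrm{pa}(\tau))\setminus T$ that are adjacent to some vertex of $T$. We call $T$ *simplicial in $W$* if any two non-adjacent vertices of this boundary both belong to $\mathrm{pa}(\tau)$. In particular, $W$ is simplicial in itself.

**Theorem 3.2** *Let $\mathcal C$ be hereditary. A chain graph $G$ is Markov equivalent to a $\mathcal C$-recursive graph if and only if the following holds in $G^\infty$: for every component $\tau$ with a parent and every non-empty $W\subseteq\tau$, some set that is simplicial in $W$ induces a member of $\mathcal C$.*

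Two lemmas are needed. The first is a form of the splitting operation of Studený et al. (2009).

**Lemma 3.3** *Let $T_1,\dots,T_s$ partition a component $\tau$ of $G$, with each $T_j$ simplicial in $T_1\cup\dots\cup T_j$. Direct every edge between different parts towards the part of higher index. The result $G'$ is a chain graph Markov equivalent to $G$.*

*Proof:* Take an ordering of the components of $G$ in which arrows point forwards, and replace $\tau$ by $T_1,\dots,T_s$. This shows that $G'$ is a chain graph. Minimal complexes with interior outside $\tau$ are unaffected.

Let $\pi$ be a minimal complex of $G$ with interior in $\tau$, and let $T_j$ be the last part that it meets. Take a maximal run of consecutive vertices of $\pi$ in $T_j$. The two vertices flanking the run are non-adjacent and lie in the boundary of $T_j$ in $T_1\cup\dots\cup T_j$. They therefore belong to $\mathrm{pa}(\tau)$ and are the ends of $\pi$. Hence $\pi$ is a minimal complex of $G'$.

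Conversely, the ends of a minimal complex of $G'$ with interior in $T_j$ are non-adjacent vertices of that boundary. They belong to $\mathrm{pa}(\tau)$, so the complex is also present in $G$. Theorem 3.1(a) now applies. □

This operation changes neither the other components nor their parents, so it may be applied to each component in turn.

For distinct non-adjacent vertices $x,y$ of $G$, define
$$F(x,y)=\{w:\ x,y\in\mathrm{pa}(\tau)\text{ for some component }\tau\subseteq\mathrm{An}_G(w)\}.$$
A component with parents $x$ and $y$ cannot lie in $\mathrm{An}_G(\{x,y\})$. Hence $x,y\notin F(x,y)$, and
$$w\in F(x,y)\iff x,y\text{ are adjacent in }(G_{\mathrm{An}_G(\{x,y,w\})})^m.\tag{1}$$
If $x,y$ are adjacent in this graph, no set containing $w$ makes them independent. Otherwise $\mathrm{An}_G(\{x,y,w\})\setminus\{x,y\}$ does. Thus $F(x,y)$ depends only on $\mathfrak I(G)$. Using vertices that create dependence to constrain ancestry is a familiar idea: see Spirtes et al. (1995) and the inducing vertices of Meek and Sadeghi (2026).

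**Lemma 3.4** *Every component $\tau$ of $G^\infty$ with a parent is contained in some $F(x,y)$. Consequently, in any chain graph equivalent to $G$, every component meeting $\tau$ has a parent.*

*Proof:* Let $N$ be the union of the sets $F(x,y)$, and $U$ its complement. Each $F(x,y)$ is a union of components of $G^\infty$, and $U$ is ancestral. Making all edges within $U$ undirected therefore gives a chain graph with no arrow into $U$. In both graphs every minimal complex has its interior in $N$, and the edges meeting $N$ are unchanged, so the graphs are equivalent. By Theorem 3.1(b), $G^\infty$ has no arrow into $U$. This proves the first claim.

For the second, a component without parents is ancestral, so by definition it meets no $F(x,y)$. □

*Proof of Theorem 3.2:* Suppose the condition holds. From each component of $G^\infty$ with a parent, repeatedly remove a set that is simplicial in what remains and induces a member of $\mathcal C$. Apply Lemma 3.3 to these sets in reverse order of removal. The result is $\mathcal C$-recursive, since $\mathcal C$ is hereditary.

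Conversely, let $R$ be an equivalent $\mathcal C$-recursive graph, and let $\tau$ and $W$ be given. Order the components of $R$ so that arrows point forwards, and let $\rho$ be the last one meeting $W$. Let $T$ be a connected component of $R_{\rho\cap W}$. By Lemma 3.4, $\rho$ has a parent, so $(G^\infty)_T=R_T\in\mathcal C$.

If $u$ is in the boundary of $T$ in $W$, then every edge of $R$ between $u$ and $T$ points into $T$. For $u\in W$ this follows from the choice of $\rho$ and $T$. For $u\in\mathrm{pa}(\tau)$ it follows from Theorem 3.1(b).

So if $u,v$ are non-adjacent boundary vertices, a shortest path between them with interior in $T$ is a minimal complex of $R$. It is then a minimal complex of $G^\infty$, whence $u,v\in\mathrm{pa}(\tau)$. Thus $T$ is simplicial in $W$. □

## 4 Markov equivalence of a chain graph and a $\mathcal C$-chain graph under marginalizing and conditioning

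We first turn an arbitrary generating graph into an equivalent chain graph on the observed vertices. We then compare the components of the two graphs, and finally give a converse construction.

### 4.1 Separation among the observed vertices

Let $H$ be a chain graph whose vertices are partitioned into observed vertices $V$, selection vertices $S$ and latent vertices $L$. In the notation of Richardson (2001),
$$\mathfrak I(H)[^S_L\;=\{\langle X,Y\mid Z\rangle:\ X,Y,Z\subseteq V,\ \langle X,Y\mid Z\cup S\rangle\in\mathfrak I(H)\}.$$
For $X\subseteq V$ put $\mathrm{cl}(X)=V\cap\mathrm{An}_H(X\cup S)$. Call a path *latent* if all its interior vertices are in $L$. Let $M(X)$ be the graph on $\mathrm{cl}(X)$ in which two vertices are adjacent when a latent path joins them in $(H_{\mathrm{An}_H(X\cup S)})^m$.

This is the marginal graph on $\mathrm{cl}(X)$ of the moral graph with $S$ deleted. Hence
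$$\langle X,Y\mid Z\rangle\in\mathfrak I(H)[^S_L\iff Z\text{ separates }X\text{ from }Y\text{ in }M(X\cup Y\cup Z).\tag{2}$$
Moral graphs grow with the ancestral set, so
$$X\subseteq\mathrm{cl}(X')\ \Longrightarrow\ M(X)\text{ is a subgraph of }M(X').\tag{3}$$
Also $M(\mathrm{cl}(X))=M(X)$.

**Lemma 4.1** *For distinct $x,y\in X\subseteq V$ the following are equivalent:*

(a) *$x$ and $y$ are not adjacent in $M(X)$;*

(b) *$\langle x,y\mid \mathrm{cl}(X)\setminus\{x,y\}\rangle\in\mathfrak I(H)[^S_L$;*

(c) *$\langle x,y\mid Z\rangle\in\mathfrak I(H)[^S_L$ for some $Z\supseteq X\setminus\{x,y\}$.*

*In particular, if $\mathfrak I(H)[^S_L=\mathfrak I(G)$ for a chain graph $G$, then $x,y$ are adjacent in $M(X)$ if and only if they are adjacent in $(G_{\mathrm{An}_G(X)})^m$.*

*Proof:* By (2), (a) implies (b), which plainly implies (c). By (2) and (3), (c) implies (a). For the last statement, apply the equivalence of (a) and (c) also to $G$, with no hidden vertices. □

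We partition $V$ into *blocks*. The initial block, which may be empty, is $B_0=\mathrm{cl}(\emptyset)$. The others are the non-empty sets $\sigma\cap V$, where $\sigma$ is a component of $H$ outside $\mathrm{An}_H(S)$.

Given an ordering $B_0,B_1,\dots,B_s$, write $V_i=B_0\cup\dots\cup B_i$. The ordering is *admissible* if $\mathrm{cl}(V_i)=V_i$ for all $i$. Any ordering of the non-initial blocks that respects ancestry in $H$ is admissible.

### 4.2 Ordering the blocks

The goal of this subsection is the following.

**Lemma 4.2** *Suppose $\mathfrak I(H)[^S_L=\mathfrak I(G)$ for a chain graph $G$. For some admissible ordering, $G$ is Markov equivalent to the chain graph $G'$ that has the adjacencies of $G$, with edges undirected within blocks and directed forwards between blocks.*

Since latent variables can make two blocks adjacent when neither is an ancestor of the other, the ordering has to take account of $G$ as well as $H$.

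**Lemma 4.3** *Under the same hypothesis, there is an admissible ordering such that, whenever $w\in F(x,y)$, the blocks of $x$ and $y$ strictly precede the block of $w$.*

*Proof:* By (1) and Lemma 4.1, $w\in F(x,y)$ if and only if $x,y$ are adjacent in $M(\{x,y,w\})$. So (3) gives
$$w\in F(x,y),\quad w\in\mathrm{cl}(\{w'\})\quad\Longrightarrow\quad w'\in F(x,y).\tag{4}$$
Taking $w'=x$ shows that $F(x,y)$ is disjoint from $B_0$. It also follows from (4) that a block meeting $F(x,y)$ is contained in it.

Form a directed graph on the non-initial blocks, with two kinds of arc from $B$ to $B'$:

1. $B\ne B'$ and $B\subseteq\mathrm{An}_H(B')$;
2. $B'\subseteq F(x,y)$ for some $x\in B$ and some $y$.

Suppose this graph has a directed cycle, possibly a loop. As $H$ is a chain graph, the cycle uses an arc of the second kind. Let $(x_1,y_1),\dots,(x_q,y_q)$ be the pairs defining its arcs of that kind, in cyclic order. By (4), an arc of the first kind that starts inside $F(x_j,y_j)$ also ends inside it. Therefore $x_{j+1}\in F(x_j,y_j)$ for every $j$, with indices taken modulo $q$.

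Thus $x_j$ is a parent in $G$ of a component contained in $\mathrm{An}_G(x_{j+1})$, for every $j$. This gives a partially directed cycle in $G$, which is impossible. So the graph on the blocks is acyclic, and $B_0$ followed by any topological ordering of it has the required properties. □

*Proof of Lemma 4.2:* Use the ordering of Lemma 4.3. We show that a minimal complex $\pi=\langle x,b_1,\dots,b_r,y\rangle$ of either graph contains, as a subpath, a minimal complex of the other.

Suppose $\pi$ is a minimal complex of $G$. Each $b_j$ is in $F(x,y)$, so it lies in a later block than both $x$ and $y$. Take a maximal run of vertices of $\pi$ in the last block that $\pi$ meets. With its two flanking vertices, this run forms a minimal complex of $G'$.

Suppose instead that $\pi$ is a minimal complex of $G'$, with interior in $B_i$ and $x,y\in V_{i-1}$. Being non-adjacent, $x$ and $y$ are independent in $\mathfrak I(G)$ given some set. By Lemma 4.1 they are independent given $Z=\mathrm{cl}(\{x,y\})\setminus\{x,y\}$. This set lies in $V_{i-1}$, so it avoids $\pi$.

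It follows that some $b_j$ lies outside $\mathrm{An}_G(\{x,y\})$, since otherwise $\pi$ would connect $x$ and $y$ in the relevant moral graph. Traversing $\pi$ in $G$ from $x$ to $y$, we therefore meet a forward arrow before $b_j$ and a backward arrow after it. A closest pair consisting of a forward arrow and a later backward arrow delimits a minimal complex of $G$, because $\pi$ is chordless.

No minimal complex properly contains another of the same graph. Applying the two containments in succession therefore shows that $G$ and $G'$ have the same minimal complexes. □

### 4.3 Removing latent parents

A block may have edges that do not come from the corresponding component of $H$, because that component may have latent parents. We show that all such edges can be directed.

**Lemma 4.4** *Suppose $\mathfrak I(H)[^S_L=\mathfrak I(G)$ for a chain graph $G$. Then $G$ is Markov equivalent to a chain graph in which every component with a parent is an induced subgraph of $H_\sigma\langle\sigma\cap V\rangle$ for some component $\sigma$ of $H$.*

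*Proof:* Take $G'$ from Lemma 4.2. Its components within $B_0$ have no parents. Fix $i\ge1$, write $B_i=\sigma\cap V$, and put $A=\mathrm{An}_H(V_i\cup S)$.

The set $A$ is the union of $\mathrm{An}_H(\sigma)$ and $\mathrm{An}_H(V_{i-1}\cup S)$. The latter is disjoint from $\sigma$ by admissibility. So $\sigma$ has no children in $A$, and $\sigma\setminus B_i\subseteq L$. Consequently, in $(H_A)^m$:

- the subgraph induced on $\sigma$ is $H_\sigma$;
- every edge leaving $\sigma$ ends in $\mathrm{pa}_H(\sigma)$;
- the set $\mathrm{pa}_H(\sigma)$ is complete.

Lemma 4.1, applied to $G'$, gives $M(V_i)=(G'_{V_i})^m$. No vertex of $B_i$ is a parent in $G'_{V_i}$. Hence a vertex of $B_i$ and another vertex of $V_i$ are adjacent in $G'$ exactly when a latent path joins them in $(H_A)^m$. In particular $G'_{B_i}$ contains the connected graph $H_\sigma\langle B_i\rangle$, so $B_i$ is a component of $G'$.

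Let $K$ be the set of vertices of $B_i$ joined by a latent path in $(H_A)^m$ to a vertex of $L\cap\mathrm{pa}_H(\sigma)$. It has three properties.

*An edge of $G'_{B_i}$ that is absent from $H_\sigma\langle B_i\rangle$ has both ends in $K$.* The latent path giving the edge must leave $\sigma$, so it has an interior vertex in $L\cap\mathrm{pa}_H(\sigma)$.

*The set $K$ is complete in $G'$.* The latent parents reached from two vertices of $K$ are equal or adjacent in $(H_A)^m$. Joining the two paths gives a walk with interior in $L$, and hence a latent path.

*Every $v\in K$ is adjacent in $G'$ to every $p\in\mathrm{pa}_{G'}(B_i)$.* There is a latent path from $p$ to $B_i$, and $p\notin\sigma$. Just before first entering $\sigma$, it visits some $q\in\mathrm{pa}_H(\sigma)$, with $q=p$ or $q\in L$. The latent parent reached from $v$ is equal or adjacent to $q$. This gives a latent path from $v$ to $p$.

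Now partition $B_i$ into the singletons of $K$, in any order, followed by $B_i\setminus K$ if it is non-empty. By the last two properties, Lemma 3.3 applies. By the first, $G'$ and $H_\sigma\langle B_i\rangle$ induce the same graph on $B_i\setminus K$. So every resulting component is an induced subgraph of $H_\sigma\langle B_i\rangle$. Doing this for each $i\ge 1$ proves the Lemma. □

### 4.4 Generating a $\mathcal C^*$-recursive graph

**Lemma 4.5** *If $\mathcal C$ is hereditary and $R$ is $\mathcal C^*$-recursive, then $\mathfrak I(R)=\mathfrak I(H)[^S_L$ for some $\mathcal C$-chain graph $H$. If $R$ is $\mathcal C$-recursive, we may take $L=\emptyset$.*

*Proof:* Keep all arrows of $R$. For each component $\tau$ with a parent, choose $\Gamma_\tau\in\mathcal C$ with $\Gamma_\tau\langle\tau\rangle=R_\tau$, taking $\Gamma_\tau=R_\tau$ when possible. Since $\mathcal C$ is hereditary, we may assume $\Gamma_\tau$ is connected. Replace $R_\tau$ by $\Gamma_\tau$, using new latent vertices for each $\tau$.

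In the components without parents, follow Richardson (2001) and replace each edge $u-v$ by $u\to s_{uv}\leftarrow v$, with $s_{uv}\in S$. The result $H$ is a $\mathcal C$-chain graph.

Let $U$ be the union of the components of $R$ that have no parents and at least two vertices. For $X\subseteq V$ we have $\mathrm{cl}(X)=\mathrm{An}_R(X)\cup U$. Moralizing $H$ restores the edges within $U$. Each $\Gamma_\tau$ has the same parents as $\tau$, and no arrow is incident to a latent vertex. Hence $M(X)=(R_{\mathrm{An}_R(X)\cup U})^m$.

This graph is the disjoint union of $(R_{\mathrm{An}_R(X)})^m$ and the components in $U\setminus\mathrm{An}_R(X)$. The latter do not affect separation among subsets of $X$, so the result follows from (2). □

### 4.5 Characterization of the chain graphs generated by a hereditary class

**Theorem 4.6** *For a hereditary class $\mathcal C$ and a chain graph $G$, the following are equivalent:*

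(i) *$G$ is Markov equivalent to a $\mathcal C^*$-recursive graph;*

(ii) *$\mathfrak I(G)=\mathfrak I(H)[^S_L$ for some $\mathcal C$-chain graph $H$ and some $S,L$;*

(iii) *in $G^\infty$, for every component $\tau$ with a parent and every non-empty $W\subseteq\tau$, some set that is simplicial in $W$ induces a member of $\mathcal C^*$.*

*Proof:* Lemma 4.5 gives (i) ⇒ (ii). Since $\mathcal C^*$ is hereditary, Lemma 4.4 gives (ii) ⇒ (i), and Theorem 3.2 applied to $\mathcal C^*$ gives (i) ⇔ (iii). □

When these conditions hold we say that $\mathcal C$ *generates* $G$. For $\mathcal C=\mathcal C_1$, the equivalence of (i) and (ii) is that of Richardson (2001, Theorem 4.8).

## 5 Lower bounds on the components of a generating graph

### 5.1 The size of the components

Define the *width* $w(G)$ to be the least $k$ such that $\mathcal C_k$ generates $G$. Richardson's theorem describes the chain graphs of width one.

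**Theorem 5.1** *If $G^\infty$ has no arrows then $w(G)=1$. Otherwise*
$$w(G)=\max_{\tau}\ \max_{\emptyset\ne W\subseteq\tau}\ \min\{|T|:\ T\text{ is simplicial in }W\},$$
*where $\tau$ ranges over the components of $G^\infty$ with a parent. Whenever $\mathfrak I(G)=\mathfrak I(H)[^S_L$, some component of $H$ contains at least $w(G)$ observed vertices. This bound is attained with $L=\emptyset$.*

*Proof:* The value of $w(G)$ follows from Theorem 4.6, as $\mathcal C_k^*=\mathcal C_k$. If each component of $H$ has at most $k$ observed vertices, Lemma 4.4 makes $G$ equivalent to a $\mathcal C_k$-recursive graph, so $w(G)\le k$. The last claim follows from Theorem 4.6(i) and Lemma 4.5. □

Both of Richardson's obstructions can force arbitrarily large components.

*Long complexes.* The graph $x\to b_1-\cdots-b_r\leftarrow y$ is alone in its equivalence class, so it has width $r$. Thus each $\mathcal C_{k+1}$ generates strictly more chain graphs than $\mathcal C_k$. The largest width on $n\ge3$ vertices is exactly $n-2$, since by Lemma 3.4 a component of $G^\infty$ with a parent omits at least two vertices.

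*Long cycles below a collider.* For a connected undirected graph $\Delta$, let $\Delta^+$ be formed by adding non-adjacent vertices $x,y$ with arrows to every vertex of $\Delta$. Each arrow belongs to a minimal complex, so $\Delta^+$ is its own largest chain graph. Here $T$ is simplicial in $W$ exactly when its neighbours in $W\setminus T$ form a complete set.

Let $\Delta$ be a cycle of length $r\ge4$. Deleting a complete set leaves it connected, so a smallest set that is simplicial in the whole cycle is the complement of an edge. Every non-empty proper subset of the cycle has a simplicial singleton. Hence $w(\Delta^+)=r-2$.

**Theorem 5.2** *Given a chain graph $G$ on $n$ vertices and an integer $k$, deciding whether $w(G)\le k$ is NP-complete. It can be decided in time $2^k n^{O(1)}$.*

*Proof:* Compute $G^\infty$. From each component with a parent, repeatedly remove a set of size at most $k$ that is simplicial in the remainder $W$. If at some stage there is none, then $w(G)>k$ by Theorem 5.1. If the process finishes, then $w(G)\le k$ by Lemmas 3.3 and 4.5. The removed sets also certify membership in NP.

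To find such a set we use the bounded search familiar from vertex cover. Start from $T=\{v\}$, for each $v\in W$. If $T$ is not simplicial, its boundary has two non-adjacent vertices that are not both parents. Any simplicial superset of $T$ contains one of them. Branch on adding either of them that lies in $W$, and stop at size $k$. This visits fewer than $2^k$ sets for each $v$.

For hardness we reduce from vertex cover (Karp, 1972). Let $\Gamma$ have vertex set $V_0\neq\emptyset$ and a minimum vertex cover $C$. Form $\Delta$ from the complement of $\Gamma$ by adding two non-adjacent vertices $a,b$, each adjacent to all of $V_0$. We claim that $w(\Delta^+)=|C|+1$.

Let $T$ be simplicial in $V_0\cup\{a,b\}$. It contains $a$ or $b$, since otherwise both lie in its boundary. The boundary therefore includes $V_0\setminus T$, which must be complete in $\Delta$. So $T\cap V_0$ is a vertex cover of $\Gamma$, and $|T|\ge|C|+1$.

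Conversely, $(V_0\setminus C)\cup\{b\}$ is complete in $\Delta$. Its singletons, followed by $C\cup\{a\}$, satisfy Lemma 3.3. Hence $w(\Delta^+)\le|C|+1$. □

### 5.2 The shape of the components

Latent variables inside a component can simplify its shape. For instance, every complete graph is a marginal graph of a star. We now show the limits of this.

For a connected undirected graph $\Gamma$ with at least two vertices, let $G(\Gamma)$ be formed by giving each vertex $v$ its own new parent $p_v$. This is the graph of a random field with one input at each site, the inputs being independent.

**Theorem 5.3** *Let $\mathcal C$ be hereditary and $\Gamma$ as above.*

(a) *$\mathcal C$ generates $G(\Gamma)$ if and only if $\Gamma\in\mathcal C^*$.*

(b) *If $\Gamma$ has no triangle and $\mathfrak I(G(\Gamma))=\mathfrak I(H)[^S_L$, then some component of $H$ contains a subdivision of $\Gamma$ as an induced subgraph.*

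(c) *$\mathcal C$ generates every chain graph if and only if it contains a subdivision of every connected graph.*

Here a graph counts as a subdivision of itself.

*Proof:* (a) Each edge of $G(\Gamma)$ lies in a minimal complex $p_u\to u-v\leftarrow p_v$. So $G(\Gamma)$ is alone in its equivalence class, and Theorem 4.6 gives the claim.

(b) Apply (a) to the class of graphs isomorphic to induced subgraphs of components of $H$. Then $\Gamma=\Delta\langle T\rangle$ for some $\Delta$ in this class. For each edge $u-v$ of $\Gamma$, choose a shortest path from $u$ to $v$ in $\Delta$ with interior outside $T$. These paths are chordless, and each edge of $\Delta$ within $T$ is one of them.

The neighbours in $T$ of any connected component of $\Delta-T$ are pairwise adjacent in $\Gamma$, so there are at most two. Thus the interior of the path for $u-v$, if non-empty, lies in a connected component whose neighbours are exactly $u$ and $v$. Different paths use different connected components. The union of the paths is therefore an induced subdivision of $\Gamma$.

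(c) Every graph is a marginal graph of each of its subdivisions, so the condition is sufficient by Theorem 4.6. For necessity, take a connected graph with at least one edge, subdivide every edge once to remove triangles, and apply (b). □

Thus bipartite components generate all chain graphs. Planar components do not, nor do decomposable ones, nor those of bounded degree or bounded treewidth.

The treewidth required may be linear. For some $c>0$ and infinitely many $n$, there is a connected triangle-free graph $\Gamma_n$ with $n$ vertices, maximum degree three and treewidth at least $cn$: subdivide each edge of a cubic expander once (see Grohe and Marx, 2009). Subdivision does not lower treewidth. So every chain graph that generates $G(\Gamma_n)$ by marginalizing and conditioning has a component of treewidth at least $cn$.

### 5.3 Generating graphs which are not Markov equivalent

A lower bound on size remains if we ask only that $H$ assert no false independence. Following Richardson (1998), call two vertices *inseparable* in an independence model if no conditioning set makes them independent.

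**Theorem 5.4** *Let $\Gamma$ be connected with treewidth $t\ge1$. Suppose that $\mathfrak I(H)[^S_L\subseteq\mathfrak I(G(\Gamma))$, the two models having the same vertex set, and that each component of $H$ has at most $k$ observed vertices. Then at least $t+1-k$ vertices are pairwise inseparable in $\mathfrak I(H)[^S_L$.*

*Proof:* Fix any admissible ordering of the blocks. By Lemma 4.1, if $u,u'$ are separable in $\mathfrak I(H)[^S_L$, then
$$\langle u,u'\mid\mathrm{cl}(\{u,u'\})\setminus\{u,u'\}\rangle\in\mathfrak I(G(\Gamma)).\tag{5}$$

Suppose first that $B_0$ contains a vertex of $\Gamma$. For any two of the parents $p_v$, that vertex belongs to the conditioning set in (5), so (5) fails. Hence all these parents are pairwise inseparable, and there are at least $t+1$ of them.

Otherwise, order the vertices of $\Gamma$ consistently with the blocks. For each $v$, let $D_v$ be the connected component containing $v$ in the subgraph of $\Gamma$ induced by $v$ and the later vertices. Let $Q_v$ be the set of vertices of $\Gamma$ outside $D_v$ that are adjacent to it. These all precede $v$.

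If the vertices are eliminated from last to first, each time completing the set of remaining neighbours, then $Q_v$ is the neighbourhood of $v$ when it is eliminated. The filled graph is a triangulation of $\Gamma$ with largest clique of size $1+\max_v|Q_v|$. So $|Q_v|\ge t$ for some $v$ (see Bodlaender, 1998).

Let this $v$ lie in $B_i$, where $i\geq1$. At most $k-1$ vertices of $Q_v$ lie in $B_i$, so at least $t+1-k$ lie in $V_{i-1}$. Any two of these are joined in $\Gamma$ by a path with interior in $D_v$. The set $D_v$ avoids $V_{i-1}$, whereas the conditioning set in (5) is contained in $V_{i-1}$. So (5) fails for every such pair. □

The graph $G(\Gamma_n)$ has at most $5n/2$ edges, and hence at most that many inseparable pairs. Any $H$ as in Theorem 5.4 with $k\le cn/2$ leaves $\Omega(n^2)$ pairs inseparable.

## 6 Discussion

When the observed model is that of a chain graph, each kind of hidden variable has one use. Selection produces the components without parents. A latent vertex inside a component replaces that component by a marginal graph. By Theorem 4.6 and the construction in Lemma 4.5, no other arrangement of hidden variables enlarges the set of chain graphs generated by a hereditary class.

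Our argument is independent of Richardson's, whose proof of his Lemma 4.2 reduces a long complex to the graph $x\to b_1-b_2\leftarrow y$ by marginalizing and conditioning. That reduction is not always available. Add a vertex $z$ with $x\to z\leftarrow y$ and $b_1-z-b_2$. Conditioning on $z$ destroys $\langle x,y\mid\emptyset\rangle$, while marginalizing it destroys $\langle x,b_2\mid\{b_1,y\}\rangle$. The lemma itself is correct, and follows from Theorems 3.1 and 4.6.

All our results concern independence models under the Lauritzen–Wermuth–Frydenberg property. We have not considered equality of the associated sets of distributions, or the alternative Markov property of Andersson, Madigan and Perlman.
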